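# The Number of Linear Systems a Deterministic Method Must Solve to Minimize a Quadratic Function Subject to Linear Inequality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex quadratic in $n$ bounded variables is to be minimized over a subspace of dimension $d$. We consider deterministic methods that learn about the subspace only by solving linear systems in the variables and multipliers. The systems are otherwise arbitrary, and all other computation is free. For $2\le d\le n-2$ and $\varepsilon\le n^{-5}$, the number of systems needed to find the minimum within $\varepsilon$ is, up to a constant factor,

$$\min\{d,\ n-d,\ \sqrt n\,\ln(1/\varepsilon)\}.$$

The lower bound holds both for the identity quadratic form and for linear programming. Within this class of methods, the classical iteration bound of interior point methods is therefore optimal whenever it is below $d$ and $n-d$.

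The argument extends to minimax approximation within a constant factor. For $n/4\le d\le 3n/4$ it gives a lower bound of order $n^{1/3}$, which matches the exponent of reweighted least squares.

## 1. INTRODUCTION

Zahl [1] minimizes a quadratic over a polyhedron by deforming the quadratic form and following the minimizer. His unit of work is a linear system, namely the Lagrange equations for the current form and the currently active restrictions. Interior point methods use the same unit of work with a different rule for changing the form. They need $O(\sqrt n\ln(n/\varepsilon))$ systems [2, 3]. This paper asks whether some other rule could manage with fewer.

Let $W=\{x: Bx=0\}$ be a subspace of $\mathbb R^n$ of dimension $d$, and let

$$U=\{x\in W:\ -1\le x_i\le 1,\ i=1,\dots,n\}. \tag{1.1}$$

Equivalently, $U$ is given by $n$ two-sided inequalities in $d$ free variables. The function to be minimized is

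$$Q(x)=x'Rx+c'x, \tag{1.2}$$

where $R$ is symmetric with eigenvalues in $[0,1]$, and $|c_i|\le4$. A prime denotes transposition.

A *step* consists of choosing any $n\times n$ matrices $C,D$ and any vector $f\ne0$, and obtaining the solution of

$$Cx+Ds=f,\qquad x\in W,\qquad s\in W^\perp . \tag{1.3}$$

Here $s=B'\lambda$ is the contribution of the multipliers of the equations. The convention for singular systems is given in Section 2. The following are all steps:

- minimizing any positive definite quadratic over $W$;
- solving Zahl's Lagrange equations, with $Bx=0$ and any set of bounds active;
- computing a basic solution together with its reduced costs;
- computing a primal or primal-dual Newton direction.

A *method* knows $n,d,Q$ and $\varepsilon$, and learns about $W$ only through steps. It may choose each step as any function of the earlier results. Arithmetic is exact and storage is unlimited.

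**Theorem 1.** *Let $2\le d\le n-2$ and $0<\varepsilon\le n^{-5}$, and put*

$$N=\min\{d,\ n-d,\ \sqrt n\,\ln(1/\varepsilon)\}.$$

*(a) There are two objectives (1.2), one with $R=I$ and one with $R=0$, each having the following property. A deterministic method that finds $\min_U Q$ within $\varepsilon$ for every $W$ of dimension $d$ takes more than $10^{-5}N$ steps for some $W$. This remains true if the method is given a minimizer for the subproblem with $x_n=0$.*

*(b) For every objective (1.2), $O(N)$ steps suffice.*

Part (b) is essentially classical, and part (a) is the contribution. The last sentence of (a) bears on Zahl's scheme of releasing one variable at a time: a single stage can be as hard as the whole problem.

The application behind [1] was a minimax problem. For such problems, put

$$\mu(W)=\min\{\max_{i<n}|x_i| :\ x\in W,\ x_n=1\},$$

with $\mu(W)=\infty$ if there is no such $x$.

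**Theorem 2.** *Let $n/4\le d\le 3n/4$ and $\alpha>1$. A deterministic method that distinguishes $\mu(W)\le1$ from $\mu(W)\ge\alpha$, for subspaces of dimension $d$, takes at least $\lfloor10^{-3}(n/\alpha^2)^{1/3}\rfloor$ steps for some $W$.*

For fixed $\alpha$, reweighted least squares attains $n^{1/3}$ up to logarithmic factors [4, 5].

Earlier lower bounds for interior point methods concern particular families of algorithms, or algorithms that stay near a central path [6, 7, 8]. Lower bounds in oracle models are known for matrix-vector products [9, 10], and for general convex functions with an oracle that minimizes over small balls [11]. A step (1.3) is global and may be arbitrarily ill conditioned, so those arguments do not cover it. Lower bounds on passes over the constraints [12] depend on limited storage. We know of no earlier bound that matches the interior point bound for arbitrary choices of the linear systems.

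The restrictions in the theorems matter. Nothing is claimed about methods that inspect the entries of $B$. Nor can determinism be dropped for all $d$. For linear objectives, the randomized method of Lee and Sidford [13] uses about $\sqrt{n-d}\,\ln(1/\varepsilon)$ systems, apart from logarithmic factors. Whether randomization helps when $d$ is near $n/2$ is left open.

The proof uses an adversary who constructs $W$ as the method proceeds, a device due to Nemirovsky and Yudin [14]. The new observation is that every linear system can be answered by an orthogonal pair $x,s$ in which each vector has a fixed fraction of its length on two coordinates, with opposite signs. An average coordinate is smaller than these by a factor of order $\sqrt n$. As a result, each step reduces the adversary's freedom only by a factor $1+O(1/\sqrt n)$.

Section 2 shows how to eliminate an answered step, and Section 3 constructs the answers. Section 4 describes the adversary, and Section 5 proves Theorem 1(a). Section 6 treats a degenerate case, Section 7 proves Theorem 1(b), and Section 8 proves Theorem 2.

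## 2. DEFINITIONS AND PRELIMINARIES

For $G\subseteq\{1,\dots,n\}$, let $\mathbb R^G$ be the space of vectors vanishing outside $G$. Orthogonal complements of subspaces of $\mathbb R^G$ are taken within $\mathbb R^G$. The unit vectors are $e_i$, and $x_G$ is the part of $x$ on $G$.

A *question* on $G$ is a subspace $\Lambda\subset\mathbb R^G\times\mathbb R^G$ of dimension $|G|+1$. An *answer* to it, for a subspace $V\subseteq\mathbb R^G$, is a nonzero element of $\Lambda\cap(V\times V^\perp)$. An answer always exists, because $V\times V^\perp$ has dimension $|G|$.

Every step can be carried out by asking a question. Indeed, the pairs $(x,s)$ for which $Cx+Ds$ is a multiple of $f$ form a space of dimension at least $n+1$, and we take $\Lambda$ inside it. If (1.3) is nonsingular, an answer is a nonzero multiple of its solution. If (1.3) is singular, an answer gives either one solution or one nonzero solution of the homogeneous system. Our convention is that a singular step returns one such pair, and that the method must be correct whichever it receives. It thus suffices to prove the lower bounds for questions.

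A *pivot* on $G$ consists of orthogonal vectors $x,s\in\mathbb R^G$ and disjoint sets $I,J\subset G$ with $x_J\ne0$ and $s_I\ne0$. Put $H=G\setminus(I\cup J)$. The *extension* of a subspace $V\subseteq\mathbb R^H$ is

$$E(V)=\mathbb Rx+\{u\in\mathbb R^{H\cup I}:\ s'u=0,\ u_H\in V\}. \tag{2.1}$$

**Proposition 1.** *(i) The dimension of $E(V)$ is $\dim V+|I|$, and*

$$E(V)^\perp=\mathbb Rs+\{v\in\mathbb R^{H\cup J}:\ x'v=0,\ v_H\in V^\perp\}. \tag{2.2}$$

*(ii) For each question $\Lambda$ on $G$ there is a question $\Lambda^*$ on $H$ such that any answer to $\Lambda^*$ for $V$ can be converted into an answer to $\Lambda$ for $E(V)$. Neither $\Lambda^*$ nor the conversion depends on $V$.*

*Proof:* Since $s_I\ne0$, the second summand of (2.1) has dimension $\dim V+|I|-1$. It does not contain $x$, since $x_J\ne0$. This gives the dimension of $E(V)$. Likewise the right side of (2.2) has dimension $\dim V^\perp+|J|$. The two spaces are orthogonal, because $x's=x'v=u's=0$ and $u'v=u_H'v_H=0$. Their dimensions add up to $|G|$, which proves (i).

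For (ii), let $Z=E(\mathbb R^H)\times E(\{0\})^\perp$. It has dimension $|G|+|H|$, so $\Lambda\cap Z$ has dimension at least $|H|+1$. Each element of $Z$ is uniquely of the form $(ax+u,\ bs+v)$, with $u$ and $v$ in the second summands of (2.1) and (2.2). Let $\pi$ be the linear map sending it to $(u_H,v_H)$. By (i),

$$E(V)\times E(V)^\perp=\pi^{-1}(V\times V^\perp).$$

If $\pi$ annihilates a nonzero element of $\Lambda\cap Z$, that element is an answer for every $V$, and $\Lambda^*$ may be arbitrary. Otherwise choose $\Lambda^*$ inside $\pi(\Lambda\cap Z)$, and convert an answer by taking its preimage in $\Lambda\cap Z$. Q.E.D.

## 3. THEORY OF THE ANSWERS

Throughout this section $m=|G|\ge2$. The orthogonal projector $P$ onto a question has $2m$ diagonal entries. They lie in $[0,1]$ and sum to $m+1$. The first $m$ belong to $x$ and the last $m$ to $s$.

Call the question *balanced* if each half of the diagonal sums to $(m+1)/2$. In that case

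$$\text{each half has at least } m/4 \text{ entries that are at least } 1/3. \tag{3.1}$$

For if a half has $r$ such entries, then $r+(m-r)/3\ge m/2$.

**Proposition 2.** *For every question $\Lambda$ there is a balanced question $\tilde\Lambda$ with the following property. If $(x,s)\in\tilde\Lambda$, with $x\ne0$ and $s\ne0$, then $\Lambda$ contains a nonzero vector of the form $(ax,bs)$.*

*Proof:* Call $\Lambda$ *nondegenerate* if it projects onto each of the two factors $\mathbb R^G$. We assume this here and treat the other case in Section 6.

For $t>0$ let $\Lambda_t=\{(x,ts):(x,s)\in\Lambda\}$. The space $\Lambda$ has a basis consisting of vectors $(e_i,y^i)$, $i\in G$, and one vector $(0,y)$. Hence $\Lambda_t$ has the basis $(e_i,ty^i)$, $(0,y)$. As $t\to0$, the sum of the first half of the diagonal of its projector tends to $m$. By symmetry the sum tends to $1$ as $t\to\infty$. It is continuous in $t$, so some $\Lambda_t$ is balanced. This $\Lambda_t$ has the stated property. Q.E.D.

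Every question meets each of the $m$-dimensional spaces $\{(y,y)\}$ and $\{(y,-y)\}$ in a nonzero vector. Fix unit vectors $g_+$ and $g_-$ of $\tilde\Lambda$ in these two spaces. Let $P$ be the projector onto $\tilde\Lambda$.

**Proposition 3.** *Let $t_1,\dots,t_r$, with $r\le4$, be orthonormal vectors in $\mathbb R^G\times\mathbb R^G$ such that*

$$t_a'Pt_a\ge\tfrac14,\qquad |t_a'Pt_b|\le\tfrac1{40}\ \ (a\ne b),\qquad |t_a'g_\pm|\le\tfrac1{40}. \tag{3.2}$$

*Then $\tilde\Lambda$ contains a vector $(x,s)$ of length at most $32$, with $x's=0$, whose inner product with each $t_a$ is at least $1$.*

*Proof:* Let $q(x,s)=2x's$ and $\zeta=P(t_1+\dots+t_r)$. Then $\|\zeta\|\le2$, $|q(\zeta)|\le4$ and $q(g_\pm)=\pm1$. Choose $g\in\{g_+,g_-\}$ with $q(g)q(\zeta)\le0$.

The quadratic equation $q(\zeta+\theta g)=0$ has real roots, with product $q(\zeta)/q(g)$. One root therefore satisfies $|\theta|\le2$. For this root, $\|\zeta+\theta g\|\le4$ and

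$$t_a'(\zeta+\theta g)\ge\tfrac14-\tfrac3{40}-\tfrac2{40}=\tfrac18 .$$

Take $(x,s)=8(\zeta+\theta g)$. Q.E.D.

*Example.* Suppose the step is $x+s=\mathbf 1$, the projection of the vector of ones in $\mathbb R^m$. An orthogonal pair of the desired kind is

$$x=\tfrac12\mathbf 1+\tfrac{\sqrt m}4(e_1-e_2-e_3+e_4),\qquad s=\mathbf 1-x .$$

For large $m$ and $i>4$, the vector $e_i$ becomes orthogonal to $x$ when about $(2/\sqrt m)e_2$ is added to it. Nonnegative vectors are thus made consistent with this answer at a relative cost of order $1/\sqrt m$.

## 4. THE GENERAL FORM OF THE ADVERSARY

Suppose a deterministic method asks $K$ questions on a set $G_0$ containing the index $n$. The adversary constructs sets $G_0\supset G_1\supset\dots\supset G_K$, all containing $n$. In round $k$ he does the following.

1. He converts the question into one on $G_{k-1}$, applying Proposition 1(ii) to the earlier pivots in turn.
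2. He passes to the balanced question $\tilde\Lambda$ of Proposition 2.
3. He chooses a pivot $(x^k,s^k,I_k,J_k)$ with $(x^k,s^k)\in\tilde\Lambda$, and puts $G_k=G_{k-1}\setminus(I_k\cup J_k)$.
4. He takes the vector $(ax^k,bs^k)$ supplied by Proposition 2, converts it back, and gives it to the method.

Let $E_k$ be the extension belonging to the $k$th pivot. By (2.1) and (2.2), the vector $(ax^k,bs^k)$ is an answer for every subspace of the form $E_k(\cdot)$. Consequently, for **every** subspace $V\subseteq\mathbb R^{G_K}$, all $K$ answers are correct for

$$V_0=E_1(E_2(\cdots E_K(V)\cdots)). \tag{4.1}$$

It remains to choose the pivots. For Theorem 1 take

$$G_0=\{3,\dots,n\},\qquad K=\lfloor10^{-5}N\rfloor,\qquad \Gamma=n\exp(512K/\sqrt n).$$

Call $u\in\mathbb R^{G_0}$ a *witness* if $u\ge0$, $u_n=1$ and $\sum u_i\le\Gamma$.

**Proposition 4.** *The pivots can be chosen, with $|I_k|=|J_k|=2$, so that $V_0$ contains a witness whenever $e_n\in V$, and $V_0^\perp$ contains a witness whenever $e_n\in V^\perp$.*

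*Proof:* If $K=0$, then $e_n$ is the witness. Otherwise $1\le K\le10^{-5}n/2$. Every $G_k$ will then have at least $n-2-4K\ge n/2\ge10^5$ elements.

The adversary keeps positive weights $\omega_i^k$ on $G_k$, with sum $\Omega_k$. Initially $\omega_i^0=1$.

*Choice of the pivot.* In round $k$ let $m=|G_{k-1}|$. Call an index *light* if its weight is at most $8\Omega_{k-1}/m$. All but at most $m/8$ indices are light. By (3.1), each half of the diagonal of $P$ has at least $m/8\ge12500$ entries that are at least $1/3$ and belong to light indices.

From these choose, one after another, four distinct indices $j,\bar j,i,\bar i$ other than $n$, such that

$$t_1=(e_j,0),\quad t_2=(-e_{\bar j},0),\quad t_3=(0,e_i),\quad t_4=(0,-e_{\bar i})$$

satisfy (3.2). To see that this is possible, note that a vector of length at most $1$ has at most $1600$ entries exceeding $1/40$ in modulus. Each choice must avoid such entries in at most five vectors, namely $g_\pm$ and the vectors $Pt_b$ already chosen. It must also avoid $n$ and at most three earlier indices. This excludes at most $8004$ candidates.

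Proposition 3 now gives an orthogonal pair $(x,s)=(x^k,s^k)$, of length at most $32$, with

$$x_j\ge1,\qquad x_{\bar j}\le-1,\qquad s_i\ge1,\qquad s_{\bar i}\le-1. \tag{4.2}$$

Put $J_k=\{j,\bar j\}$ and $I_k=\{i,\bar i\}$.

*The weights.* For $l\in G_k$ put

$$\omega_l^k=\omega_l^{k-1}+\frac{8\Omega_{k-1}}m\,(|x_l|+|s_l|). \tag{4.3}$$

By the Cauchy–Schwarz inequality, $\sum_l(|x_l|+|s_l|)\le32\sqrt{2m}$. Since $m\ge n/2$, it follows that $\Omega_k\le(1+512/\sqrt n)\,\Omega_{k-1}$. Hence $\Omega_K\le\Gamma$.

*The witnesses.* Let $u\in\mathbb R^{G_k}$ be nonnegative. By (4.2), we can make $u$ orthogonal to $s$ by adding a nonnegative multiple of $e_i$ or of $e_{\bar i}$. The multiple is at most $\sum_l|s_l|u_l$. Call the result $\hat u$. Since $i$ and $\bar i$ are light, (4.3) gives

$$\sum_{l\in G_{k-1}}\omega_l^{k-1}\hat u_l\ \le\ \sum_{l\in G_k}\omega_l^ku_l .$$

By (2.1), if $u$ lies in a subspace, then $\hat u$ lies in its extension.

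Suppose $e_n\in V$. Start from $e_n$ and apply this operation for $k=K,\dots,1$. The result $u$ lies in $V_0$, is nonnegative, and has $u_n=1$. Moreover $\sum u_l\le\omega_n^K\le\Gamma$.

If $e_n\in V^\perp$, argue in the same way with $x,j,\bar j$ and (2.2). Q.E.D.

## 5. TWO PROBLEMS THE METHOD CANNOT DISTINGUISH

We now prove Theorem 1(a). Put

$$z=(1,0,-1,\dots,-1,0)',\qquad \ell(x)=x_1+x_n/\Gamma,$$

and take the objectives

$$Q_0(x)=-\ell(x),\qquad Q_1(x)=\|x-z\|^2-2\ell(x)-\|z\|^2 .$$

They have the form (1.2), with $R=0$ and $R=I$ respectively. They depend only on $n,d$ and $\varepsilon$.

We use only subspaces $W=\mathbb Rz+V_0$ with $V_0\subseteq\mathbb R^{G_0}$. These are the extensions belonging to the pivot $x=z$, $s=e_2$, $J=\{1\}$, $I=\{2\}$. By Proposition 1(ii), each step of the method becomes a question on $G_0$.

For every such $W$, the point $z$ minimizes both objectives over the points of $U$ with $x_n=0$, because there $\ell(x)=x_1\le1=\ell(z)$. Giving the method this minimizer therefore tells it nothing about $V_0$.

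Suppose the method always stops within $K$ steps. Run the adversary of Proposition 4, adding arbitrary questions if the method stops early. We have $2K+2\le\min\{d,n-d\}$, so

$$1\le d-1-2K\le |G_K|-1 .$$

Hence $\mathbb R^{G_K}$ has two subspaces of dimension $d-1-2K$, one containing $e_n$ and the other orthogonal to $e_n$. Through (4.1) they give subspaces $W^+$ and $W^-$ of dimension $d$. The method receives the same answers for both, so it returns the same number.

*The minimum for $W^-$.* Let $v\in V_0^\perp$ be a witness. Write a point of $U$ as $x=x_1z+y$ with $y\in V_0$. For $3\le i<n$ we have $y_i=x_i+x_1\ge x_1-1$. Since $v'y=0$,

$$x_n=y_n=-\sum_{3\le i<n}v_iy_i\le(1-x_1)\Gamma .$$

Thus $\ell\le1$ on $U$, and $z$ minimizes both objectives.

*The minimum for $W^+$.* Let $u\in V_0$ be a witness. The point $x=z+\Gamma^{-3}u$ lies in $U$, and

$$\ell(x)=1+\Gamma^{-4},\qquad \|x-z\|^2\le\Gamma^{-4}.$$

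Each objective is therefore smaller at $x$ than at $z$ by at least $\Gamma^{-4}$.

Finally, $n\le\varepsilon^{-1/5}$ and $K\le10^{-5}\sqrt n\ln(1/\varepsilon)$. These give

$$\Gamma^{-4}\ge\varepsilon^{0.83}>2\varepsilon,$$

where the last inequality uses $\varepsilon\le4^{-5}$. No number is within $\varepsilon$ of both minima. This contradiction proves Theorem 1(a). Q.E.D.

## 6. DEGENERACY: A question that does not project onto both factors

It remains to prove Proposition 2 for a degenerate question $\Lambda$. Such questions arise, for example, when bounds are held active.

The nondegenerate questions are dense in the compact space of all questions. Choose nondegenerate $\Lambda_\nu\to\Lambda$, and let $\tilde\Lambda_\nu$ be their balanced rescalings from Section 3. Along a subsequence, $\tilde\Lambda_\nu$ converges to a question $\tilde\Lambda$. It is balanced, because the projectors converge.

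Let $(x,s)\in\tilde\Lambda$, with $x\ne0$ and $s\ne0$. Choose $(x_\nu,s_\nu)\in\tilde\Lambda_\nu$ converging to it. Since $\tilde\Lambda_\nu$ is a rescaling of $\Lambda_\nu$, there are numbers $a_\nu,b_\nu$ with $a_\nu^2+b_\nu^2=1$ and $(a_\nu x_\nu,b_\nu s_\nu)\in\Lambda_\nu$. Along a further subsequence, $(a_\nu,b_\nu)\to(a,b)$. Then $(ax,bs)$ is a nonzero vector of $\Lambda$. Q.E.D.

## 7. COMPUTATION OF THE MINIMUM IN $O(N)$ STEPS

Three standard procedures prove Theorem 1(b), one for each term of $N$.

*At most $d$ steps.* Keep a known subspace $X\subseteq W$, initially zero. Let $x$ minimize $Q$ over the part of the cube in $X$. By the multiplier rule there is $g\perp X$ such that $x$ minimizes $Q(y)-g'y$ over the whole cube. Project $g$ onto $W$. If the projection is zero, then $x$ is optimal in $U$. Otherwise the projection is a nonzero vector of $W$ orthogonal to $X$, and we adjoin it to $X$. After $d$ enlargements $W$ is known.

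*At most $n-d$ steps.* Keep a known subspace $S\subseteq W^\perp$, initially zero. Minimize $Q$ over the part of the cube in $S^\perp$, and project the minimizer onto $W^\perp$. Either the projection is zero and the minimizer is optimal in $U$, or the projection enlarges $S$.

*$O(\sqrt n\ln(1/\varepsilon))$ steps.* Let $\phi(x)=-\sum\ln(1-x_i^2)$. Let $x(t)$ minimize the self-concordant function $F_t=tQ+\phi$ on $W$. At a point $x$, measure vectors in the norm given by the Hessian of $F_t$ on $W$, and gradients in the dual norm. Let $\delta$ be the norm of $\nabla F_t$. We use these facts [3; 15, Chapter 4]:

- the norm of $\nabla\phi$ is at most $\sqrt{2n}$;
- if $\delta\le1/4$, a Newton step stays inside the cube and gives $\delta\le1/9$;
- if $\delta\le1/9$, the norm of $x-x(t)$ is at most $1/8$;
- $Q(x(t))-\min_UQ\le2n/t$.

At $x=0$ and $t=1/(40\sqrt n)$ we have $\delta\le1/9$. Let $h=1/(20\sqrt n)$. The Hessian does not decrease with $t$, and

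$$\nabla F_{(1+h)t}=(1+h)\nabla F_t-h\nabla\phi .$$

Replacing $t$ by $(1+h)t$ therefore leaves $\delta\le1/4$, and one step restores $\delta\le1/9$. At such a point, convexity gives

$$t\,[Q(x)-Q(x(t))]\le(1/9+\sqrt{2n})/8\le n .$$

We may stop when $t\ge3n/\varepsilon$. This takes $O(\sqrt n\ln(n/\varepsilon))$ steps, which is $O(\sqrt n\ln(1/\varepsilon))$ for $\varepsilon\le n^{-5}$. Q.E.D.

## 8. EXTENSION TO MINIMAX APPROXIMATION

We prove Theorem 2 with the adversary of Section 4 and a different choice of pivots. The large part of $s$ is now spread over many coordinates.

Let $K=\lfloor10^{-3}(n/\alpha^2)^{1/3}\rfloor$. We may assume $K\ge1$, so that $n\ge10^9$. Put $G_0=\{1,\dots,n\}$ and $w=\lfloor n/(20K)\rfloor$. Then $w\ge n/(25K)\ge10^7$. We shall have $|J_k|=1$ and $|I_k|=w$, so every $G_k$ has at least $n/2$ elements.

**Proposition 5.** *In round $k$ the adversary can choose a pivot with $J_k=\{j_k\}$ and $|I_k|=w$, and a vector $h^k\in\mathbb R^{I_k}$ with entries $\pm w^{-1/2}$, such that $(x^k,s^k)$ has length at most $32$ and*

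$$x^k_{j_k}\ge1,\qquad (s^k)'h^k\ge1, \tag{8.1}$$

$$|x^l_{j_k}|\le\frac1{2K},\qquad |(s^l)'h^k|\le\frac1{2K}\qquad(l<k). \tag{8.2}$$

*Proof:* Let $m=|G_{k-1}|$. This time call an index $i$ *light* if

$$\sum_{l<k}\big((x_i^l)^2+(s_i^l)^2\big)\le2^{14}K/n .$$

The left sides add up to at most $2^{10}K$, so at most $n/16\le m/8$ indices are not light. By (3.1), each half of the diagonal of $P$ has at least $m/8\ge n/16$ entries that are at least $1/3$ and belong to light indices.

From those in the first half choose $j_k\ne n$ such that $t_1=(e_{j_k},0)$ satisfies $|t_1'g_\pm|\le1/40$. At most $3201$ indices are excluded. The first part of (8.2) holds because $2^{14}K/n\le1/(4K^2)$.

From those in the second half choose a set $I_k$ of $w$ indices other than $n$ and $j_k$. Give the entries of $h^k$ independent random signs, and put $t_2=(0,h^k)$. There are three ways in which this choice can fail.

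- The quantity $t_2'Pt_2$ has mean at least $1/3$. Its variance is at most $2/w$, since the rows of $P$ have length at most $1$. So it is below $1/4$ with probability at most $288/w$.
- The inner product of $t_2$ with each of $g_+,g_-,Pt_1$ has mean square at most $1/w$. So one of the three exceeds $1/40$ in modulus with probability at most $4800/w$.
- The sum $\sum_{l<k}((s^l)'h^k)^2$ has mean at most $2^{14}K/n$. So it exceeds $1/(4K^2)$ with probability at most $2^{16}K^3/n<1/2$.

These probabilities add up to less than $1$. Some choice of signs therefore satisfies (3.2) and (8.2). Proposition 3 then gives the pair $(x^k,s^k)$ and (8.1). Q.E.D.

After $K$ rounds, choose two subspaces of $\mathbb R^{G_K}$ of dimension $d-Kw$, one containing $e_n$ and the other orthogonal to it. This is possible because $d-Kw\ge1$ and $n-d-K\ge1$. Let $W^+$ and $W^-$ be their extensions (4.1). Both have dimension $d$, and both agree with all the answers.

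By (2.1), $W^+$ contains $u=e_n+\sum_k\tau_kh^k$, where for $k=K,\dots,1$

$$\tau_k=-\frac{s_n^k+\sum_{l>k}\tau_l\,(s^k)'h^l}{(s^k)'h^k}.$$

By (8.1), (8.2) and downward induction, $|\tau_k|\le32+64K/(2K)=64$. The sets $I_k$ are disjoint, so

$$\mu(W^+)\le\theta,\qquad\text{where }\theta=64/\sqrt w .$$

In the same way, (2.2) shows that $(W^-)^\perp$ contains $v=e_n+\sum_k\sigma_ke_{j_k}$ with $|\sigma_k|\le64$. If $x\in W^-$ and $x_n=1$, then $v'x=0$ gives $1\le64K\max_{i<n}|x_i|$. Hence

$$\frac{\mu(W^-)}{\theta}\ \ge\ \frac{\sqrt w}{4096K}\ \ge\ \frac{\sqrt{n/K^3}}{20480}\ \ge\ \alpha .$$

No deterministic method can therefore distinguish $\mu\le\theta$ from $\mu\ge\alpha\theta$ in $K$ steps.

Finally, let $T$ be the diagonal matrix that multiplies the last coordinate by $\theta$. Then $\mu(TW)=\mu(W)/\theta$. A step for $TW$ with matrices $C,D$ is a step for $W$ with matrices $CT,DT^{-1}$. The same bound therefore holds for distinguishing $\mu\le1$ from $\mu\ge\alpha$. This proves Theorem 2. Q.E.D.
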